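# Sharp Prediction Regret under an Expected Measurement Budget: Sequential Students and the Reversal of Exponent Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest cross-entropy regret with which the response of a Gaussian quadratic teacher can be predicted from linear measurements of the input, when the measurements are chosen sequentially and their expected number is at most $p$. For eigenvalues of order $j^{-\gamma}$ and $p$ fixed measurements, Shah proved that the approximation exponent is $2\gamma-1$ at fixed temperature and half as large for deterministic labels. We prove that no sequential student improves the first exponent, whereas the second can be raised to exactly $(2\gamma-1)/(3-2\gamma)$ when $\gamma<3/2$. Deterministic labels thus become easier than noisy labels when $\gamma>1$. For $\gamma=3/2$ and $\gamma>3/2$ the optimal regret is $\exp(-(c+o(1))p^{2/3})$ and $\exp(-(c+o(1))p^{\gamma})$, respectively, with explicit constants. For $\gamma<3/2$ we obtain sharp asymptotic equivalents throughout the joint limit of large budget and low temperature, with a crossover governed by a Brownian optimal stopping problem. The lower bounds hold for arbitrary adaptive directions, stopping rules and decoders, and the teacher may be indefinite.

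## 1 Introduction

When a binary response is nearly deterministic, almost all of the prediction regret comes from inputs close to the decision boundary. A student of fixed width spends the same resources on these inputs as on all others. We ask how much of the resulting approximation law is due to this restriction, and what the best possible law is once it is removed.

Let $F=\sum_j\lambda_j(X_j^2-1)$, where the $X_j$ are independent standard normal variables and $\lambda_j\sim cj^{-\gamma}$ with $\gamma>1/2$. The teacher assigns probability $\sigma(\tau F)$ to the positive outcome, where $\sigma$ is the logistic function and $\tau$ is the inverse temperature. Put $\beta=\gamma-1/2$. Shah [11, Corollary 5.12 and Theorem 6.1] proves that the optimal regret of a quadratic student of width $p$ satisfies
$$
\mathcal E_{p,\tau}\asymp p^{-2\beta}\quad(\tau\text{ fixed}),\qquad \mathcal E_{p,\infty}\asymp p^{-\beta},\tag{1.1}
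$$
and also finds the sharp constants and the crossover between the two laws. The lower bounds in (1.1) cover every measurable function of a fixed $p$-dimensional projection, so a better decoder cannot remove the halving of the exponent.

We keep the teacher, the loss and the unit of cost, which is one linear measurement. The student may now choose each measurement after seeing the previous ones and may stop at any time. Only the expected number of measurements is limited to $p$. This class contains early-exit networks and networks with input-dependent routing, provided that every linear form of the input which they evaluate is counted, including those used by the router.

The benefit of stopping early far from a threshold is well known. Elfverson, Hellman and Målqvist [4, Lemma 9] consider a quantity that can be computed to guaranteed accuracy $\epsilon$ at cost $\epsilon^{-a}$. Refining only near the threshold reduces the expected cost to $O(\epsilon^{1-a})$, $O(\log(1/\epsilon))$ or $O(1)$ according as $a>1$, $a=1$ or $a<1$. Haji-Ali, Spence and Teckentrup [6] develop adaptive refinement under moment assumptions. With $a=1/\beta$ this calculation already suggests the exponent $\beta/(1-\beta)$ and a transition at $\beta=1$, and our Lemma 3.3 is a version of their construction. Early exit for linear predictors is analysed by Pelossof and Ying [9], and for single neurons and deep networks by Koyuncu [7]. These works study particular procedures. Our concern is the optimum over all procedures. Moreover, the Gaussian residual is unbounded, and for $\beta\ge1$ the true costs differ from those just quoted.

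In information-based complexity our model is called adaptive linear information of varying cardinality. Wasilkowski [12] shows that such information gives little advantage for linear problems under Gaussian measures. That theory does not cover the sign of a quadratic form. Here the posterior variance depends on the observed values, and a single well-chosen measurement can remove a fixed fraction of it. For indefinite teachers this effect is useful, and our optimal students exploit it. The main step in the sharp lower bound for $\gamma<3/2$ shows that every strategy is nevertheless asymptotically dominated by one scalar stopping problem. This problem is related to the sequential test for the sign of a Brownian drift studied by Chernoff [1] and by Ekström and Vaicenavicius [3].

### 1.1 Summary of contributions

Let $\mathcal R_{p,\tau}$ be the optimal sequential regret. Its order compares with (1.1) as follows.

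| Response | Fixed projection [11] | Sequential student |
|---|---|---|
| fixed $\tau$ | $p^{-(2\gamma-1)}$ | $p^{-(2\gamma-1)}$ |
| deterministic, $\gamma<3/2$ | $p^{-(2\gamma-1)/2}$ | $p^{-(2\gamma-1)/(3-2\gamma)}$ |
| deterministic, $\gamma=3/2$ | $p^{-1}$ | $\exp(-(c+o(1))p^{2/3})$ |
| deterministic, $\gamma>3/2$ | $p^{-(2\gamma-1)/2}$ | $\exp(-(c+o(1))p^{\gamma})$ |

Every entry of the last column is both an upper and a lower bound. Theorems 4.1 and 5.5 give the exact leading constants in the first two rows. For $\gamma<3/2$ they also cover, after passing to subsequences, every joint path on which $\tau$ is bounded away from zero. Theorem 6.1 gives the constants $c$ in the last two rows in closed form.

The ratio $1/2$ between the two exponents in (1.1) is therefore replaced by $1/(3-2\gamma)$. This ratio exceeds one when $\gamma>1$ and diverges at $\gamma=3/2$. All the results hold without the positive semidefiniteness assumed in [11].

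### 1.2 Notation and conventions

We write $h$ for the binary entropy with natural logarithms, and $\Phi,\varphi$ for the standard normal distribution function and density. We set $\sigma(\infty\cdot x)=\mathbf 1_{\{x>0\}}$. The Kolmogorov distance is the supremum distance between distribution functions. The relations $a\sim b$ and $a\asymp b$ mean that $a/b$ tends to one and that it stays between positive constants, respectively. Positive constants $c,C$ may depend on the teacher spectrum and vary from line to line.

### 1.3 Organisation of the paper

Section 2 defines the model, and Section 3 localises the problem near the decision boundary. Section 4 treats the regular regime and Section 5 the crossover and singular regimes for $\gamma<3/2$. Section 6 treats deterministic labels for $\gamma\ge3/2$. Section 7 discusses the scope of the results. The Gaussian estimates used throughout are proved in Appendix A.

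## 2 Sequential quadratic approximation

### 2.1 Gaussian quadratic teacher and sequential student

Let $X=(X_j^+,X_j^-)_{j\ge1}$ have independent standard normal coordinates. Let $(\lambda_j^+)$ and $(\lambda_j^-)$ be nonincreasing nonnegative sequences with
$$
j^\gamma\lambda_j^\pm\to c_\pm,\qquad \gamma>1/2,\quad c_+>0,\quad c_-\ge0 .
$$
Let $\Lambda$ be the diagonal operator on $\ell^2$ with entries $\lambda_j^+$ and $-\lambda_j^-$. Define
$$
H_n=\sum_{j\le n}\Big[\lambda_j^+\big((X_j^+)^2-1\big)-\lambda_j^-\big((X_j^-)^2-1\big)\Big],\qquad F=\lim_nH_n,\qquad R_n=F-H_n .
$$
The limit exists almost surely and in $L^2$. The teacher of [11] is the case $\lambda_j^-=0$. With $\beta=\gamma-1/2$ and $\lambda_n=\max\{\lambda_n^+,\lambda_n^-\}$, the standard deviation $s_n$ of $R_n$ satisfies
$$
s_n\sim An^{-\beta},\qquad A^2=\frac{c_+^2+c_-^2}{\beta},\qquad \lambda_n\asymp \frac{s_n}{\sqrt n}.\tag{2.1}
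$$
The teacher probability is $q=\sigma(\tau F)$, where $0<\tau\le\infty$.

**Lemma 2.1 (Densities).** *For $n\ge3$ the densities $\rho_n$ of $H_n$ are uniformly bounded. They converge uniformly to a continuous density $\rho$ of $F$, and $\rho_0:=\rho(0)>0$.*

*Proof.* As in [11, Lemma 6.4], the characteristic functions are dominated by the integrable function $\prod_{j\le3}(1+4\theta^2(\lambda_j^+)^2)^{-1/4}$. Fourier inversion gives everything except positivity.

Write $F=\lambda_1^+(X_1^+)^2+F'$. The independent remainder $F'$ has negative mean, so it lies in some compact subset of $(-\infty,0)$ with positive probability. The first summand has a density bounded below on compact subsets of $(0,\infty)$. Hence $\rho$ is bounded below near zero. ∎

**Definition 2.2 (Sequential student).** Let $\mathcal F_0$ be generated by a random seed independent of $X$. At step $n+1$ a student chooses an $\mathcal F_n$-measurable vector $u_{n+1}\in\ell^2$ and observes $z_{n+1}=\langle u_{n+1},X\rangle$. We set $\mathcal F_{n+1}$ to be generated by $\mathcal F_n$ and $z_{n+1}$. At a stopping time $N$ the student returns an $\mathcal F_N$-measurable probability $\hat q$. Its regret is $\mathbb E\,D_{\rm KL}(\mathrm{Bern}(q)\Vert\mathrm{Bern}(\hat q))$. The infimum of the regret subject to $\mathbb EN\le p$ is denoted by $\mathcal R_{p,\tau}$.

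The best prediction is $\mathbb E[q\mid\mathcal F_N]$. Its conditional regret is the value, at the posterior law of $F$, of the functional
$$
J_\tau(V)=h\big(\mathbb E\,\sigma(\tau V)\big)-\mathbb E\,h\big(\sigma(\tau V)\big)\in[0,\log2].
$$
Since the seed can be used to choose between two students, $\mathcal R_{p,\tau}$ is convex and nonincreasing in $p\ge0$.

**Remark 2.3.** Replacing $F$ by $H_d$ changes the regret of the best prediction by at most $2h(\mathbb E|\sigma(\tau F)-\sigma(\tau H_d)|)$, uniformly over measurement strategies. This follows from $|h(a)-h(b)|\le h(|a-b|)$ and concavity. Our model is therefore the limit $d\to\infty$ of the finite-dimensional one.

### 2.2 Conditional Gaussian quadratic forms

In lower bounds we may take the directions to be orthonormal. Indeed, we can apply the Gram–Schmidt procedure and replace any redundant direction by a new one, which loses no information. We also continue the measurements after time $N$ without charge. Let $P_n$ be the projection onto $\{u_1,\dots,u_n\}^\perp$, and put
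$$
\hat X_n=\sum_{k\le n}z_ku_k,\qquad b_n=P_n\Lambda\hat X_n,\qquad K_n=P_n\Lambda P_n,\qquad m_n=\langle\hat X_n,\Lambda\hat X_n\rangle-\sum_{k\le n}\langle u_k,\Lambda u_k\rangle .
$$

**Lemma 2.4 (Posterior law).** *The $z_n$ are independent standard normal variables, independent of the seed. Given $\mathcal F_n$, the signal $F$ has the law of*
$$
m_n+2\langle b_n,W\rangle+\sum_i\mu_i(W_i^2-1),\tag{2.2}
$$
*where $W$ is a standard Gaussian sequence written in an eigenbasis of $K_n$, and the $\mu_i$ are the eigenvalues of $K_n$. Whenever $\lambda_{n+i}^\pm>0$, the operator $\pm K_n$ has at least $i$ eigenvalues not smaller than $\lambda^\pm_{n+i}$. Consequently the posterior variance satisfies*
$$
v_n=4\|b_n\|^2+2\|K_n\|_{\rm F}^2\ge s_n^2 .\tag{2.3}
$$
*These conclusions also hold at a stopping time.*

*Proof.* Suppose that, given $\mathcal F_n$, the input has the law of $\hat X_n+P_nW$. Under this conditioning $u_{n+1}$ is a fixed unit vector in the range of $P_n$. The series defining $z_{n+1}$ therefore converges almost surely to $\langle u_{n+1},W\rangle$, which is standard normal and independent of $P_{n+1}W$. This proves the same description at step $n+1$.

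Substitution into the quadratic form gives (2.2), first for finite truncations of $\Lambda$ and then by $L^2$ convergence. The span of the first $n+i$ eigenvectors of either sign meets the range of $P_n$ in dimension at least $i$. The min–max principle gives the eigenvalue bounds, and hence (2.3). For a stopping time, restrict to each event $\{N=n\}$. ∎

This is the adaptive, two-sided form of [11, Proposition 5.1 and Lemma 5.2].

### 2.3 Checkpoint students

The form $H_n$ may have rank $2n$, yet the bound (2.3) is essentially attained.

**Lemma 2.5 (Evaluation of a block).** *For $0\le k<n$, the value of $H_n-H_k$ can be computed from $n-k+1$ sequential measurements.*

*Proof.* Put $\xi_j^\pm=\sqrt{\lambda_j^+}X_j^+\pm\sqrt{\lambda_j^-}X_j^-$. Up to a known constant, $H_n-H_k=\sum_{k<j\le n}\xi_j^-\xi_j^+$. After the $n-k$ values $\xi_j^-$ have been measured, this sum is a linear form in $X$ with known coefficients. ∎

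A *checkpoint student* uses Lemma 2.5 to compute $H_{n_1},H_{n_2},\dots$ at increasing indices, and bases all its choices on these values alone. If it stops at index $n$, then $R_n$ is independent of the values used. Its conditional regret can therefore be made equal to $G_n(H_n)$, where
$$
G_n(x)=J_\tau(x+R_n).
$$
All our upper bounds use checkpoint students.

## 3 Conditional regret and localisation

### 3.1 Estimates for the conditional regret

**Lemma 3.1 (Conditional regret).**

*(a) $J_\tau$ is uniformly continuous in Kolmogorov distance, uniformly in $\tau\in(0,\infty]$.*

*(b) Let $Q$ be a centred variable of the form in (2.2), with variance $v\le1$. For $|a|\le D$,*
$$
\big|J_1(a+Q)-\tfrac12\sigma'(a)v\big|\le C_Dv^{3/2}.
$$

*(c) With $\delta_n=\max\{s_n,1/\tau\}$, we have $G_n(x)\le C\min\{1,\tau^2s_n^2\}\,e^{-c|x|/\delta_n}$.*

*Proof.* (a) The functions $\sigma(\tau\cdot)$ and $h(\sigma(\tau\cdot))$ have total variation at most $1$ and $2\log2$, and $h$ is uniformly continuous.

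(b) Lemma A.1(a) gives $\mathbb E|Q|^3\le Cv^{3/2}$. Both $f=\sigma$ and $f=h\circ\sigma$ have bounded third derivatives, so
$$
\mathbb Ef(a+Q)=f(a)+\tfrac12f''(a)v+O(v^{3/2}).
$$
By Chebyshev's inequality, $\mathbb E\sigma(a+Q)$ stays in a compact subset of $(0,1)$. Expand $h$ about $\sigma(a)$ and use $(h\circ\sigma)''=h'(\sigma)\sigma''-\sigma'$.

(c) By Lemma A.1(a), choose $c_1>0$ with $\mathbb Ee^{2c_1|R_n|/s_n}\le C$. If $\tau s_n\le c_1$, consider the prediction $\sigma(\tau x)$. Taylor's formula for the divergence in logit coordinates and the bound $\sigma'(a)\le e^{-|a|}$ give
$$
G_n(x)\le\tfrac12e^{-\tau|x|}\,\mathbb E\big[\tau^2R_n^2e^{\tau|R_n|}\big]\le C\tau^2s_n^2e^{-\tau|x|}.
$$
If $\tau s_n>c_1$, put $\pi=\mathbb E\sigma(\tau(x+R_n))$. Then $G_n(x)\le h(\pi)\le C\min\{\pi,1-\pi\}^{1/2}$. For $x\ne0$,
$$
\min\{\pi,1-\pi\}\le\mathbb P(|R_n|\ge|x|/2)+e^{-\tau|x|/2}\le Ce^{-c|x|/\delta_n}.\qquad∎
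$$

### 3.2 Localisation near the decision boundary

The *tail problem* at index $n$ with offset $x$ is the prediction problem for the signal $x+R_n$, with measurements of the coordinates $j>n$. We apply the notation of Lemma 2.4 to $R_n$, so that in the tail problem
$$
v_N\ge s_{n+N}^2,\qquad \mathbb Em_N^2+\mathbb Ev_N=s_n^2 .\tag{3.1}
$$
Let $\mathcal V_{n,\alpha}(x)$ be the infimum of $\text{regret}+\alpha\,\mathbb EN$ in this problem. It is an infimum of continuous functions of $x$ and is therefore measurable.

**Lemma 3.2 (Reduction to the tail problem).** *For $n\ge3$ and $\alpha>0$, every student satisfies*
$$
\text{regret}+\alpha\,\mathbb EN\ge\int_{\mathbb R}\mathcal V_{n,\alpha}(x)\rho_n(x)\,dx .
$$

*Proof.* Condition on the coordinates $j\le n$. Each measurement becomes a known constant plus a measurement of the remaining coordinates. The student is then a student for the tail problem with offset $H_n$. ∎

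This reduction gives the student the first $n$ pairs of coordinates for free. The next lemma will show that little is lost by doing so. For a large parameter $\nu$, put
$$
\varepsilon=A\nu^{-\beta},\qquad\delta=\max\{\varepsilon,1/\tau\},\qquad\omega=\min\{1,\tau^2\varepsilon^2\}.\tag{3.2}
$$

**Lemma 3.3 (Screening).** *Let $0<t<1/4$ and $n_0=\lceil t\nu\rceil>4$. There is a checkpoint procedure that either stops early or computes $H_{n_0}$. The early stops contribute at most $Ct\omega\delta$ to the regret, and the expected number of measurements is at most*
$$
C+C\frac\nu\tau\,t\log\frac1t+C\begin{cases}\nu\varepsilon\,t^{1-\beta}\log(1/t),&\beta<1,\\ \log^2\nu,&\beta\ge1.\end{cases}
$$
*The constant $C$ is independent of $t,\nu,\tau$.*

*Proof.* Use the checkpoints $k=4,8,16,\dots$ below $n_0$, followed by $n_0$. Stop at $k<n_0$ if $|H_k|>x_k$, where $x_k=D\delta_k\log(\nu/k)$.

We have $s_k\le C\varepsilon(\nu/k)^\beta$. By Lemmas 2.1 and 3.1(c), stopping at $k$ contributes at most
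$$
C\min\{1,\tau^2s_k^2\}\,\delta_k\,(k/\nu)^{cD}\le C\omega\delta\,(k/\nu)^{cD-3\beta}.
$$
Choose $D$ with $cD=3\beta+1$ and sum over dyadic $k<t\nu$.

Continuing beyond $k$ costs at most $k+1$ measurements and has probability at most $Cx_k$. The expected cost is thus at most $5+C\sum_kk(k^{-\beta}+1/\tau)\log(\nu/k)$, which gives the stated bound. ∎

## 4 Sharp asymptotics in the regular regime

**Theorem 4.1 (Regular regime).** *Let $p\to\infty$, and let the finite inverse temperature $\tau=\tau_p$ converge to $\tau_*\in(0,\infty]$. Suppose that $\tau^{1-\beta}p^{-\beta}\to0$ if $\beta<1$, and that $\log\tau=o(\sqrt p)$ if $\beta\ge1$. Then*
$$
\mathcal R_{p,\tau}\sim\frac{\tau^2A^2p^{-2\beta}}2\Big(\mathbb E\,\sigma'(\tau F)^{1/(2\gamma)}\Big)^{2\gamma}.\tag{4.1}
$$

*Proof.* Take $\nu=p\tau$ in (3.2) and put $\eta=\tau\varepsilon=A\tau^{1-\beta}p^{-\beta}$. Then $\eta\to0$, and eventually $\delta=1/\tau$ and $\omega=\eta^2$. Let $w=(\sigma')^{1/(2\gamma)}$ and
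$$
I=\int_{\mathbb R} w(a)\rho(a/\tau_*)\,da=\lim\tau\,\mathbb Ew(\tau F)\in(0,\infty).
$$
Since $2\gamma=2\beta+1$, the assertion is that $\tau\mathcal R_{p,\tau}/\eta^2\to I^{2\gamma}/2$. Fix $t\in(0,1/4)$ and put $n_0=\lceil t\nu\rceil$.

*Lower bound.* Fix $a$ and consider the tail problem at $n_0$ with offset $a/\tau$. By (3.1), $\tau m_N$ and $\tau^2v_N$ tend to zero in probability, uniformly over students. Lemma 3.1(b) and (3.1) show that, with probability $1-o(1)$, the conditional regret is at least
$$
(1-o(1))\,\tfrac12\sigma'(a)\,\eta^2(t+N/\nu)^{-2\beta}.
$$
Let $y=\beta I^{2\gamma}$. Differentiation gives
$$
\min_{T>0}\big\{\tfrac12\sigma'(a)T^{-2\beta}+yT\big\}=\gamma I^{2\beta}w(a),
$$
with minimiser $T=w(a)/I$. With $\alpha=y\eta^2/\nu$ it follows that
$$
\liminf\eta^{-2}\mathcal V_{n_0,\alpha}(a/\tau)\ge\big(\gamma I^{2\beta}w(a)-yt\big)_+ .
$$
Since $\tau\alpha p/\eta^2=y$, Lemma 3.2 and Fatou's lemma give
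$$
\liminf\frac{\tau\mathcal R_{p,\tau}}{\eta^2}+y\ge\int_{\mathbb R}\big(\gamma I^{2\beta}w(a)-yt\big)_+\rho(a/\tau_*)\,da .
$$
As $t\downarrow0$ the right-hand side increases to $\gamma I^{2\gamma}=y+I^{2\gamma}/2$.

*Upper bound.* Fix $\theta\in(0,1)$ and run the procedure of Lemma 3.3. If it reaches $n_0$, put $a=\tau H_{n_0}$, continue to the index
$$
n(a)=\max\{n_0,\lfloor\theta\nu w(a)/I\rfloor\},
$$
and stop. We bound the cost and regret of this second stage as though it were run on every input.

Its expected cost is at most $\theta\nu\,\mathbb Ew(\tau H_{n_0})/I=(\theta+o(1))p$. Screening costs at most $Cpt\log(1/t)+o(p)$, because $\nu\varepsilon=p\eta$ and $\log^2\nu=o(p)$. The student therefore meets the budget for small $t$ and large $p$.

Given $a$, the increment $\Delta=\tau(H_{n(a)}-H_{n_0})$ has variance $O_t(\eta^2)$. By Lemma 3.1(c), the variable $\eta^{-2}G_{n(a)}((a+\Delta)/\tau)$ is at most $C_te^{-c|a+\Delta|}$. Its expectation is at most $C_te^{-c|a|}$ by Lemma A.1(a). By Lemma 3.1(b), this expectation converges to
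$$
\tfrac12\sigma'(a)\max\{t,\theta w(a)/I\}^{-2\beta}\le\tfrac12\theta^{-2\beta}I^{2\beta}w(a).
$$
Dominated convergence yields $\limsup\tau\mathcal R_{p,\tau}/\eta^2\le\theta^{-2\beta}I^{2\gamma}/2+Ct$. Let $t\downarrow0$ and then $\theta\uparrow1$. ∎

**Remark 4.2.** The fixed-width coefficient in [11, Theorem 6.10] contains the $L^1$ norm of $\sigma'(\tau F)$. In (4.1) this is replaced by the $L^{1/(2\gamma)}$ quasi-norm, through the allocation calculation familiar from high-resolution quantisation [5]. When $\tau\to\infty$, (4.1) becomes
$$
\mathcal R_{p,\tau}\sim\frac{A^2}{2}\Big(\rho_0\,\mathrm B\big(\tfrac1{2\gamma},\tfrac1{2\gamma}\big)\Big)^{2\gamma}\tau^{2-2\gamma}p^{1-2\gamma},
$$
where $\mathrm B$ is the beta function. In this regime a sharper response lowers the leading-order regret exactly when $\gamma>1$.

## 5 The crossover and optimal stopping

Throughout this section $\gamma<3/2$, so that $0<\beta<1$.

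### 5.1 The limiting stopping problem

For $\eta\in(0,\infty]$ put $j_\eta(x,v)=J_\eta(x+\sqrt v\,W_1)$, where $W_1$ is standard normal. Fix $c>0$. On $\mathbb R\times[c,\infty)$ the function $j_\eta$ is uniformly continuous by Lemma 3.1(a). Also $j_{\eta'}\to j_\eta$ uniformly on this set as $\eta'\to\eta$. Indeed, the Gaussian densities are uniformly bounded, while $\sigma(\eta'\cdot)-\sigma(\eta\cdot)$ and $h(\sigma(\eta'\cdot))-h(\sigma(\eta\cdot))$ tend to zero in $L^1(\mathbb R)$.

**Definition 5.1 (Crossover function).** For $t>0$ and a Brownian motion $B$, let
$$
M_s=x+B(t^{-2\beta}-s^{-2\beta}),\qquad s\ge t .
$$
For $y>0$ define
$$
V_t^{\eta,y}(x)=\inf_T\mathbb E\big[j_\eta(M_T,T^{-2\beta})+y(T-t)\big].
$$
The infimum is over bounded $T\ge t$ such that $t^{-2\beta}-T^{-2\beta}$ is a stopping time of a filtration in which $B$ is a Brownian motion. Set
$$
\kappa(\eta,y)=\sup_{t>0}\int_{\mathbb R} V_t^{\eta,y}(x)\,dx,\qquad \Psi_\beta(\eta)=\sup_{y>0}\{\kappa(\eta,y)-y\}.
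$$

**Proposition 5.2 (An explicit lower bound).** *We have $\Psi_\beta(\eta)>0$. With $\psi=\varphi^2/(\Phi(1-\Phi))$,*
$$
\Psi_\beta(\infty)\ge(1-\beta)^{-\beta/(1-\beta)}\Big(\int_{\mathbb R}\psi^{1-\beta}\Big)^{1/(1-\beta)}.
$$

*Proof.* Let $\pi(x,v)=\mathbb E\sigma(\eta(x+\sqrt vW_1))$. The process $\pi(M_s,s^{-2\beta})$ is a martingale with limit $\sigma(\eta M_\infty)$. Apply Itô's formula to its entropy. Localisation is justified because $h$ is bounded, and we obtain
$$
\mathbb Ej_\eta(M_T,T^{-2\beta})=\mathbb E\int_T^\infty g(M_s,s)\,ds,\qquad
g(x,s)=\beta s^{-2\beta-1}\frac{(\partial_x\pi)^2}{\pi(1-\pi)}(x,s^{-2\beta})>0 .
$$
Hence $V_t^{\eta,y}(x)\ge\mathbb E\int_t^\infty\min\{y,g(M_s,s)\}\,ds$. Integrating over the starting point and letting $t\downarrow0$ gives
$$
\kappa(\eta,y)\ge\int_0^\infty\!\!\int_{\mathbb R}\min\{y,g(x,s)\}\,dx\,ds .
$$
By monotone convergence $\kappa(\eta,y)/y\to\infty$ as $y\downarrow0$, which proves positivity.

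For $\eta=\infty$ we have $g(x,s)=\beta\psi(xs^\beta)/s$. The double integral then equals $y^\beta\beta^{-\beta}(1-\beta)^{-1}\int\psi^{1-\beta}$. Subtract $y$ and maximise. ∎

### 5.2 Domination of adaptive measurements

The posterior mean of any student is a martingale and can be embedded in a Brownian motion. We need the embedding time and the remaining variance to have a nearly deterministic sum. We arrange this by occasionally spending one measurement to remove the linear term in (2.2).

**Lemma 5.3 (A nearly deterministic clock).** *In the setting of Lemma 2.4, let the teacher operator be any self-adjoint Hilbert–Schmidt operator, with operator norm $\lambda$. Suppose that $N\le\bar n$, and that $b_{n-1}$ is a multiple of $u_n$ whenever $\ell$ divides $n$. On an extension of the probability space there are a Brownian motion $B$ and a stopping time $S$ such that*
$$
m_N=B(S),\qquad \mathbb E(S+v_N-v_0)^2\le C\bar n\ell^4\lambda^4,
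$$
*where $C$ is an absolute constant.*

*Proof.* Put $a_n=\langle u_n,\Lambda u_n\rangle$. The definitions give
$$
b_n=P_n(b_{n-1}+z_n\Lambda u_n),\qquad m_n-m_{n-1}=2\langle b_{n-1},u_n\rangle z_n+a_n(z_n^2-1).
$$
We have $b_0=0$, and $P_nb_{n-1}=0$ whenever $\ell$ divides $n$. Therefore
$$
\|b_n\|\le\lambda\sum_{(n-\ell)_+<k\le n}|z_k|,\qquad \mathbb E\|b_n\|^4\le3\ell^4\lambda^4 .\tag{5.1}
$$

Using independent Brownian bridges, construct a Brownian motion $Z$ with $Z_n-Z_{n-1}=z_n$. Work in the filtration generated by $Z$ and the seed. Extend $m$ to a continuous martingale by
$$
dm_s=2\big(\langle b_{n-1},u_n\rangle+a_n(Z_s-Z_{n-1})\big)\,dZ_s,\qquad n-1\le s\le n .
$$
The bridges are independent of the input and the seed, so the posterior second moment $m_n^2+v_n$ remains a martingale. So is $m_n^2-\langle m\rangle_n$. Their difference $\langle m\rangle_n+v_n$ is thus a martingale starting at $v_0$.

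Each of its increments has $L^2$ norm at most $C\ell^2\lambda^2$. For $\langle m\rangle_n$ and $\|b_n\|^2$ this follows from (5.1) and $|a_n|\le\lambda$. For the remaining term in (2.3) it follows from
$$
0\le\|K_{n-1}\|_{\rm F}^2-\|K_n\|_{\rm F}^2=2\|K_{n-1}u_n\|^2-a_n^2\le2\lambda^2 .
$$
Orthogonality of martingale increments proves the estimate with $S=\langle m\rangle_N$.

After time $\bar n$, continue $m$ by the increments of $Z$, so that $\langle m\rangle_\infty=\infty$. The Dambis–Dubins–Schwarz theorem [10, Theorem V.1.6] gives $m_s=B(\langle m\rangle_s)$, where $B$ is a Brownian motion in the time-changed filtration. In that filtration $\langle m\rangle_N$ is a stopping time. ∎

**Proposition 5.4 (Brownian lower bound).** *Let $\nu\to\infty$ with $\tau\varepsilon\to\eta\in(0,\infty]$. For fixed $t,y>0$ and $x\in\mathbb R$,*
$$
\liminf\mathcal V_{\lceil t\nu\rceil,\,y/\nu}(\varepsilon x)\ge V_t^{\eta,y}(x).
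$$

*Proof.* Take students within $o(1)$ of the infimum. Stopping immediately gives a value at most $\log2$, so $\mathbb EN=O(\nu)$. We modify the students in two ways.

First, force them to stop by time $D\nu$. By Markov's inequality this adds $O(1/D)$ to the regret.

Second, put $\ell=\lceil\nu^{1/8}\rceil$. Reserve each step $n$ divisible by $\ell$ for a measurement along $b_{n-1}$, or along any new direction if $b_{n-1}=0$. The other steps simulate the original student. This loses no information and multiplies the number of measurements by at most $\ell/(\ell-1)$. Denote the new stopping time again by $N$, so that $N\le2D\nu$.

Divide the signal by $\varepsilon$. The inverse temperature becomes $\tau\varepsilon$. By (2.1) and (3.1), the rescaled quantities satisfy
$$
\lambda=O(\nu^{-1/2}),\qquad v_0\to t^{-2\beta},\qquad v_N\ge(t+N/\nu)^{-2\beta}-o(1).\tag{5.2}
$$
Since $\nu\ell^4\lambda^4\to0$, Lemma 5.3 gives $m_N=B(S)$ with $S+v_N\to t^{-2\beta}$ in probability. Define $T\in[t,t+2D]$ by
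$$
t^{-2\beta}-T^{-2\beta}=\min\{S,\ t^{-2\beta}-(t+2D)^{-2\beta}\}.
$$
Then $T$ is admissible in Definition 5.1. By (5.2), the minimum differs from $S$ by a quantity tending to zero in probability. Using also the uniform continuity of $B$ on compact intervals, we obtain
$$
T^{-2\beta}-v_N\to0,\qquad M_T-x-m_N\to0,\qquad (T-t-N/\nu)_+\to0\tag{5.3}
$$
in probability.

The eigenvalues of $K_N$ are at most $\lambda\to0$ in absolute value, while $v_N$ is bounded below. By Lemmas A.1(b) and 3.1(a), the optimal conditional regret is $j_\eta(x+m_N,v_N)+o(1)$, uniformly. Since $j_\eta$ is bounded and uniformly continuous, (5.3) yields
$$
\text{regret}+\frac{y\,\mathbb EN}{\nu}\ge\mathbb E\big[j_\eta(M_T,T^{-2\beta})+y(T-t)\big]-o(1)\ge V_t^{\eta,y}(x)-o(1).
$$
Finally let $D\to\infty$. ∎

### 5.3 Exact global crossover

Define $\nu_p$ and $\varepsilon_p=A\nu_p^{-\beta}$ by $p=\rho_0\varepsilon_p\nu_p$. Equivalently,
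$$
\rho_0\varepsilon_p=(\rho_0A)^{1/(1-\beta)}p^{-\beta/(1-\beta)} .
$$
The hypothesis $\tau^{1-\beta}p^{-\beta}\to0$ of Theorem 4.1 says exactly that $\tau\varepsilon_p\to0$. The next theorem covers the remaining limits.

**Theorem 5.5 (Sharp crossover).** *Let $1/2<\gamma<3/2$, $p\to\infty$ and $\tau_p\varepsilon_p\to\eta\in(0,\infty]$. Then $0<\Psi_\beta(\eta)<\infty$ and*
$$
\mathcal R_{p,\tau_p}\sim\Psi_\beta(\eta)\,(\rho_0A)^{1/(1-\beta)}\,p^{-(2\gamma-1)/(3-2\gamma)} .
$$
*Deterministic labels are included, with $\eta=\infty$.*

*Proof.* Write $\nu=\nu_p$ and $\varepsilon=\varepsilon_p$. Define
$$
f_p(r)=\frac{\mathcal R_{rp,\tau_p}}{\rho_0\varepsilon},\qquad
k_p(y)=\inf_{r\ge0}\{f_p(r)+yr\}=\frac{\inf\{\text{regret}+y\,\mathbb EN/\nu\}}{\rho_0\varepsilon}.
$$
We first show that $k_p(y)\to\kappa(\eta,y)$ for $y>0$.

*Lower bound.* Lemma 3.2, Proposition 5.4 and Fatou's lemma give $\liminf k_p(y)\ge\int V_t^{\eta,y}$ for every $t$. Hence $\liminf k_p(y)\ge\kappa(\eta,y)$.

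*Upper bound.* Fix $t\in(0,1/4)$ and a grid $t=t_0<\dots<t_k$. Put $U_k=j_\eta(\cdot,t_k^{-2\beta})$ and
$$
U_i(x)=\min\Big\{j_\eta(x,t_i^{-2\beta}),\ y(t_{i+1}-t_i)+\mathbb EU_{i+1}(x+M_{t_{i+1}}-M_{t_i})\Big\}.\tag{5.4}
$$
By backward induction, $U_0$ is the value of the stopping problem restricted to the grid, for any admissible filtration. Rounding a bounded stopping time up shows that $U_0\to V_t^{\eta,y}$ pointwise as the mesh tends to zero and $t_k\to\infty$.

Let $n_i=\lceil t_i\nu\rceil$. Define $U_i^\nu$ by the same recursion with stopping cost $G_{n_i}(\varepsilon x)$, step cost $y(n_{i+1}-n_i+1)/\nu$ and increment $(H_{n_{i+1}}-H_{n_i})/\varepsilon$. By Lemma 2.5, $U_0^\nu(x)$ is the penalised regret of a checkpoint procedure started from $H_{n_0}=\varepsilon x$.

By Lemmas A.1(b) and 3.1(a), the stopping costs converge uniformly and the increments converge in law to those in (5.4). The $U_i$ are bounded and uniformly continuous, so $U_i^\nu\to U_i$ uniformly, by backward induction. Lemma 3.1(c) gives $U_0^\nu(x)\le G_{n_0}(\varepsilon x)\le Ce^{-c|x|}$, with $c$ depending on $t$ and $\eta$ but not on the grid. Therefore
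$$
\frac{\mathbb EU_0^\nu(H_{n_0}/\varepsilon)}{\rho_0\varepsilon}\to\int U_0,
$$
and $\int U_0\to\int V_t^{\eta,y}$ as the grid is refined.

Precede this procedure by the screening of Lemma 3.3. Since $1/\tau=O(\varepsilon)$ and $1/\nu=o(\varepsilon)$, we obtain
$$
\limsup k_p(y)\le\int V_t^{\eta,y}+C_\eta\big(t+yt^{1-\beta}\log(1/t)\big).\tag{5.5}
$$
Letting $t\downarrow0$ proves that $k_p(y)\to\kappa(\eta,y)$.

Moreover, $V_t^{\eta,y}\le j_\eta(\cdot,t^{-2\beta})$, which is integrable. Applying (5.5) with one sufficiently small $t$ gives $\kappa(\eta,y)\le C_\eta+y/2$. Thus $\Psi_\beta(\eta)$ is finite, and it is positive by Proposition 5.2.

*Removal of the penalty.* The inequality $f_p(1)\ge k_p(y)-y$ gives $\liminf f_p(1)\ge\Psi_\beta(\eta)$. Conversely, $f_p$ is convex and nonincreasing, so $f_p(1)=k_p(y_p)-y_p$ for some $y_p\ge0$.

Choose $y_1$ with $\kappa(\eta,y_1)<y_1$. The function $k_p$ is concave and nonnegative, so for large $p$ we have $k_p(y)<y$ for all $y\ge y_1$. Since $f_p(1)\ge0$, this forces $y_p<y_1$. Along any subsequence with $y_p\to y_*$, monotonicity of $k_p$ gives, for every $y>y_*$,
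$$
\limsup f_p(1)\le\kappa(\eta,y)-y_*\le\Psi_\beta(\eta)+y-y_* .
$$
Let $y\downarrow y_*$. ∎

**Corollary 5.6 (Budget exponents).** *If $1/2<\gamma<3/2$ and $\tau_p\asymp p^\chi$ with $\chi\ge0$, then $\mathcal R_{p,\tau_p}\asymp p^{-e(\chi)}$, where*
$$
e(\chi)=2\beta+(2\beta-1)\min\Big\{\chi,\frac\beta{1-\beta}\Big\}.
$$

*Proof.* Pass to subsequences along which $\tau_p$ and $\tau_p\varepsilon_p$ converge in $[0,\infty]$. If $\chi<\beta/(1-\beta)$, Theorem 4.1 gives the order $\tau_p^{1-2\beta}p^{-2\beta}$. Otherwise Theorem 5.5 applies. ∎

**Remark 5.7.** The corresponding fixed-width exponent is $2\beta-\min\{\chi,\beta\}$ [11, Remark 6.12], which falls with $\chi$ for every spectrum. The sequential exponent falls when $\gamma<1$, is identically one when $\gamma=1$, and rises when $\gamma>1$.

## 6 Deterministic labels and rapidly decaying spectra

For $\gamma\ge3/2$ the regret is governed by rare deviations of the residual. For $\gamma>3/2$ define
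$$
\Theta=\mathbb E\Big[\Big(\frac{2c_+}{|F|}\Big)^{1/\gamma}\mathbf 1_{\{F<0\}}+\Big(\frac{2c_-}{|F|}\Big)^{1/\gamma}\mathbf 1_{\{F>0\}}\Big].
$$
This constant is finite and positive by Lemma 2.1.

**Theorem 6.1 (Superpolynomial regimes).** *As $p\to\infty$,*
$$
\log\frac1{\mathcal R_{p,\infty}}\sim
\begin{cases}
\Big(\dfrac{3p}{4\sqrt2\,\rho_0A}\Big)^{2/3},&\gamma=3/2,\\[8pt]
(p/\Theta)^{\gamma},&\gamma>3/2 .
\end{cases}
$$
*The same equivalents hold with the optimal classification error in place of $\mathcal R_{p,\infty}$.*

*Proof.* Let $Y=\mathbf 1_{\{F>0\}}$. If the Bayes decision based on $\mathcal F_N$ has error probability $e$, then the optimal regret lies between $e$ and $h(e)$, by concavity of $h$. Since $\log h(e)\sim\log e$ as $e\to0$, it suffices to treat the classification error.

Let $\mathcal W(L)$ be the infimum of $\mathbb EN$ over students with a decision $\hat Y$ such that $\mathbb P(\hat Y\ne Y)\le e^{-L}$. The theorem follows by inverting
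$$
\mathcal W(L)\sim\tfrac{4\sqrt2}3\rho_0AL^{3/2}\quad(\gamma=3/2),\qquad \mathcal W(L)\sim\Theta L^{1/\gamma}\quad(\gamma>3/2).\tag{6.1}
$$

*Upper bounds.* Put
$$
L_n=(L-\log n)_+,\qquad x_n^\pm=s_n\sqrt{2L_n}+2\lambda_{n+1}^\pm L_n .
$$
Use the checkpoints $n=k^2$ with $k\ge2$. Stop with decision $0$ when $H_n\le-x_n^+$, and otherwise with decision $1$ when $H_n\ge x_n^-$. By Lemma A.1(c), the conditional error on stopping at $n$ is at most $e^{-L_n}\le ne^{-L}$. The total error is therefore at most $e^{-L}\,\mathbb EN$. Moreover,
$$
\mathbb EN\le5+\sum_{k\ge2}(2k+2)\,\mathbb P\big(-x_{k^2}^+<H_{k^2}<x_{k^2}^-\big).\tag{6.2}
$$
We show that (6.2) is asymptotically at most the value in (6.1). The error is then at most $e^{-(1-o(1))L}$, which is sufficient.

Suppose that $\gamma>3/2$. For $n\sim tL^{1/\gamma}$ we have $x_n^\pm\to2c_\pm t^{-\gamma}$, because $\beta/\gamma>1/2$. With $t=k^2L^{-1/\gamma}$, the probability in (6.2) is at most $C\min\{1,t^{-\beta}\}$, which is integrable since $\beta>1$. By dominated convergence, the right-hand side of (6.2) divided by $L^{1/\gamma}$ tends to
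$$
\int_0^\infty\mathbb P\big(-2c_+t^{-\gamma}<F<2c_-t^{-\gamma}\big)\,dt=\Theta .
$$

Suppose that $\gamma=3/2$. The terms with $k^2\le L$ contribute $O(L)$. For $n=k^2>L$ the thresholds tend to zero uniformly, so the probability is at most $(\rho_0+o(1))(x_n^++x_n^-)$. The summands involving $\lambda_{n+1}^\pm$ contribute $O(\sqrt L)$. Since $s_n\sim A/n$, the others contribute at most
$$
(2+o(1))\rho_0A\int_0^L\sqrt{2(L-u)}\,du\sim\tfrac{4\sqrt2}3\rho_0AL^{3/2}.
$$

*Lower bound for $\gamma>3/2$.* Fix $\theta\in(0,1)$ and put $r^2=2\theta L$. Apply Lemma A.1(d) to the posterior law, using the eigenvalue bound of Lemma 2.4. This gives
$$
\mathbb P\big(\hat Y=0,\ F>-\lambda_{N+1}^+r^2\big)\le\frac{\mathbb P(\hat Y=0,\ F>0)}{2\Phi(-r)}\le\frac{e^{-L}}{2\Phi(-r)}\to0 .
$$
Outside an event of probability $o(1)$, the inequality $F<0$ therefore implies that $\hat Y=0$ and $\lambda_{N+1}^+\le|F|/(2\theta L)$. For each fixed $F<0$, the least index satisfying the latter inequality is asymptotic to $(2\theta c_+L/|F|)^{1/\gamma}$.

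If $c_->0$, the same argument applied to $-F$ treats the event $F>0$. Fatou's lemma yields $\liminf L^{-1/\gamma}\,\mathbb EN\ge\theta^{1/\gamma}\Theta$. Let $\theta\uparrow1$.

*Lower bound for $\gamma=3/2$.* We may assume that $\mathbb EN\le CL^{3/2}$. Put $\ell=\lceil L\rceil$, and reserve steps $j\ell-1$ and $j\ell$ for measuring $X_j^+$ and $X_j^-$. This multiplies the cost by at most $1+O(1/L)$ and ensures that
$$
\|K_n\|_{\rm op}\le\lambda_{\lfloor n/\ell\rfloor+1}.\tag{6.3}
$$

Fix $0<\alpha<1/2$ and $0<\theta<\theta'<1$. For $e^{\alpha L}\le n\le e^{(1-\alpha)L}$, put $x=\theta s_n\sqrt{2L_n}$. Then $L_n\ge\alpha L$ and $x\asymp\sqrt L/n$. We claim that, uniformly in this range,
$$
\mathbb P(|F|\le x,\ N\le n)=o(x).\tag{6.4}
$$

First consider the event $N\le n/L^3$. By Lemma 2.4, $K_N$ has $N+5$ eigenvalues not smaller than $\lambda^+_{2N+5}$. By Lemma A.1(e), the posterior density has Lipschitz constant at most $C(N+1)^2$. The posterior probabilities of $(-x,0]$ and $(0,x]$ thus differ by at most $C(N+1)^2x^2$. The decision is wrong on one of these two intervals. Hence
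$$
\mathbb P\big(|F|\le x,\ N\le n/L^3\big)\le2e^{-L}+Cx^2\frac n{L^3}\,\mathbb E(N+1)=o(x).
$$

Next consider the event $E=\{n/L^3<N\le n\}$, which has probability at most $CL^{9/2}/n$ by Markov's inequality. On $E$ we have $v_N\ge s_n^2$, so (6.3) gives
$$
\|K_N\|_{\rm op}/\sqrt{v_N}\le CL^6n^{-1/2}\le CL^6e^{-\alpha L/2}.
$$
Thus Lemma A.1(b) applies uniformly on $E$ to deviations of order $\sqrt{Lv_N}$.

On the part of $E$ where $|m_N|\le\theta'\sqrt{2L_nv_N}$, either decision has conditional error at least $\exp(-(\theta'^2+o(1))L_n)$. This part therefore has probability at most
$$
\exp\big(-L+(\theta'^2+o(1))L_n\big)=n^{-1}\exp\big(-(1-\theta'^2-o(1))L_n\big)=o(x).
$$
On the rest of $E$, the inequality $|F|\le x$ requires $|F-m_N|>(\theta'-\theta)\sqrt{2L_nv_N}$. This has conditional probability at most $e^{-cL}$, with $c$ depending on $\alpha,\theta,\theta'$. Its contribution is at most $CL^{9/2}e^{-cL}/n=o(x)$. This proves (6.4).

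By Lemma 2.1 and (6.4), $\mathbb P(N>n)\ge(2\rho_0-o(1))x$. Summing over $n$ gives
$$
\mathbb EN\ge(2-o(1))\,\theta\rho_0A\int_{\alpha L}^{(1-\alpha)L}\sqrt{2(L-u)}\,du .
$$
Letting $\alpha\downarrow0$ and $\theta\uparrow1$ completes the proof of (6.1). ∎

## 7 Discussion and concluding remarks

The two laws in (1.1) respond very differently to sequential measurement. At fixed temperature the regret is spread over a set of inputs of positive probability, and reallocating measurements improves only the constant. For deterministic labels the regret is concentrated near the decision boundary. This concentration halves the exponent at fixed width, but it also allows a sequential student to spend its budget on a vanishing fraction of the inputs. The second effect outweighs the first exactly when $\gamma>1$, which for these spectra means that $\Lambda$ is of trace class.

For positive-semidefinite teachers the optimal students constructed here read the eigen-coordinates in order and stop early. Arbitrary routing between directions gives no further gain at the precision of our theorems. For indefinite teachers our students use Lemma 2.5, which computes $H_n$ with $n+1$ measurements instead of the $2n$ eigen-coordinates.

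The results have several limitations. The function $\Psi_\beta$ is characterised by a stopping problem and bounded explicitly from below at $\eta=\infty$, but we have no closed form for it. For $\gamma\ge3/2$ the deterministic equivalents concern the logarithm of the regret, and finite inverse temperatures beyond $\exp(o(\sqrt p))$ are not covered. Finally, the budget counts the linear measurements made on an average input. It does not count stored parameters, arithmetic operations or training samples.

## Appendix A. Additional Gaussian estimates

**Lemma A.1.** *Let $Q=\sum_i[2b_iW_i+\mu_i(W_i^2-1)]$, where the $W_i$ are independent standard normal variables. Suppose that $v=4\|b\|^2+2\sum_i\mu_i^2\in(0,\infty)$, and put $\bar\mu=\sup_i|\mu_i|$.*

*(a) $\mathbb E\exp(c|Q|/\sqrt v)\le C$ with absolute constants.*

*(b) Along any sequence with $\bar\mu/\sqrt v\to0$, the law of $Q/\sqrt v$ tends to the standard normal law in Kolmogorov distance. If also $r\to\infty$ and $r\bar\mu/\sqrt v\to0$, then $\log\mathbb P(\pm Q>r\sqrt v)\sim-r^2/2$.*

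*(c) If $b=0$, $\mu\ge0$ and all $\mu_i\le\mu$, then $\mathbb P(Q\ge\sqrt{2vL}+2\mu L)\le e^{-L}$ for $L\ge0$.*

*(d) If some $\mu_i\ge\mu>0$, then $\mathbb P(Q>x+\mu r^2)\ge2\Phi(-r)\,\mathbb P(Q>x)$ for all $x\in\mathbb R$ and $r\ge0$.*

*(e) If at least $k\ge5$ coefficients satisfy $\mu_i\ge\mu>0$, then $Q$ has a density with Lipschitz constant at most $1/(2\pi(k-4)\mu^2)$.*

*Proof.* Gaussian integration gives
$$
\log\mathbb Ee^{\theta Q}=\sum_i\Big[\frac{2\theta^2b_i^2}{1-2\theta\mu_i}-\theta\mu_i-\tfrac12\log(1-2\theta\mu_i)\Big].\tag{A.1}
$$
For complex $\theta$ with $|\theta|\bar\mu\le1/4$, this differs from $\theta^2v/2$ by at most $2|\theta|^3\bar\mu v$.

Since $\bar\mu\le\sqrt v$, real $\theta$ gives (a). Imaginary $\theta$ gives the first part of (b). For the second part, the same estimate shows that $r^{-2}\log\mathbb E\exp(\theta rQ/\sqrt v)\to\theta^2/2$ for every real $\theta$. The Gärtner–Ellis theorem [2, Theorem 2.3.6] then gives a large deviation principle for $Q/(r\sqrt v)$ with speed $r^2$ and rate function $x^2/2$.

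Part (c) is the bound of Laurent and Massart [8, Lemma 1], with coefficients of either sign. The inequality $-x-\frac12\log(1-2x)\le x^2/(1-2x_+)$ for $x<1/2$ bounds (A.1) by $v\theta^2/(2(1-2\mu\theta))$ when $\theta\ge0$ and $2\mu\theta<1$. Optimising Chernoff's bound gives the claim.

For (d), complete the square and condition on the other coordinates. It suffices to show that $T=(W_1+a)^2$ satisfies $\mathbb P(T>s+r^2)\ge2\Phi(-r)\mathbb P(T>s)$ for all real $a$ and $s$. The density of $T$ on $(0,\infty)$ is proportional to $s^{-1/2}e^{-s/2}\cosh(a\sqrt s)$. The last factor is nondecreasing, so the hazard rate of $T$ at $s>0$ is at most
$$
\phi(s)=\Big(\int_0^\infty(1+u/s)^{-1/2}e^{-u/2}\,du\Big)^{-1}.
$$
The function $\phi$ is decreasing and is the hazard rate of $W_1^2$. The hazard rate of $T$ vanishes for $s<0$. Its integral over any interval of length $r^2$ is therefore at most $\int_0^{r^2}\phi=-\log(2\Phi(-r))$, as required.

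For (e), formula (A.1) gives $|\mathbb Ee^{i\theta Q}|\le(1+4\theta^2\mu^2)^{-k/4}$ for real $\theta$. By Fourier inversion, the derivative of the density is bounded by
$$
\frac1{2\pi}\int_{\mathbb R}|\theta|\,(1+4\theta^2\mu^2)^{-k/4}\,d\theta=\frac1{2\pi(k-4)\mu^2}.\qquad∎
$$
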